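# Crowdsourced Clustering via Hidden Representatives: One Good Item per Cluster Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Active clustering algorithms compare items with cluster representatives, and a bad representative can make them arbitrarily slow. We ask how many good representatives a cluster needs when nobody knows which items they are. The answer is one. Suppose each of $K$ clusters contains an item whose comparisons are answered correctly with probability at least $1/2+\Delta$, while all other answers may be coin flips. We give an algorithm that knows neither these items, nor $K$, nor $\Delta$, and clusters all $n$ items correctly with high probability. For $\Delta\ge e^{-n}$ it makes $\mathcal O((nK+(n+K^2)\log n)/\Delta^2)$ queries in expectation. This order is necessary even when every pair is informative. We also determine the optimal cost under weaker conditions. For fixed $K$ and $\Delta$, it is $\Theta(n^{3/2})$ if any two items of a cluster share a good representative, and $\Omega(n^2)$ if two intermediaries may be needed.

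## 1. Introduction

In crowdsourced clustering, workers are shown two items and asked whether they belong together. Their answers are noisy, and some pairs are much harder than others. A typical, well-photographed member of a species is easy to compare with almost anything. Two atypical photographs may leave the crowd guessing.

Chen, Vinayak and Hassibi (2023) gave a parameter-free active algorithm for this problem. It compares each new item with a random representative of each cluster, repeating the query until the answer is clear. If every pair is answered correctly with probability at least $1/2+\Delta$, it uses $\mathcal O(nK\Delta^{-2}\log n\log(1/\Delta))$ queries. For pair-dependent gaps $\Delta_{uv}$, their bound charges about $\Delta_{uv}^{-2}$ for each pair the algorithm happens to choose. They point out the danger of drawing a bad representative and suggest drawing a fresh one at each repetition.

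Fresh representatives help when good ones are common. We study what happens when good ones are rare. If each cluster has just one, then only about $nK$ of the $\binom n2$ pairs need be informative, and searching for a useful partner separately for every item takes quadratic time. We show that the search can instead be absorbed into the clustering, at the cost of a constant factor.

**Our Contributions:** Our main result is a parameter-free algorithm whose cost depends only on the *best* representative of each cluster. It matches the lower bound for the model in which all pairs are equally good. We then consider clusters that need several representatives, and show that their optimal cost is governed by a fractional domination number. Table 1 summarizes the results. A pair is called *clear* if its gap is at least $\Delta$.

*Table 1. Optimal worst-case expected number of queries, multiplied by $\Delta^2$. The error probability is $1/n$, with $n\ge10$, $2\le K\le n/4$ and $e^{-n}\le\Delta\le1/4$.*

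| Assumption | $K$ given? | Cost |
|---|---|---|
| Every pair is clear | no | $\Theta(nK+(n+K^2)\log n)$ |
| One item per cluster is clear with all items | no | $\Theta(nK+(n+K^2)\log n)$ |
| One item per cluster is clear with its own cluster | yes | $\Theta(nK\log K+n\log n)$ |
| Clear pairs give each cluster diameter $\le2$ | yes | $\Theta(n^{3/2}K^{1/2}+nK\log K)$ |
| Clear pairs give each cluster diameter $\le3$ | yes | $\Omega(n^2)$ |

**Related Literature:** Gupta et al. (2024) study clustering with repeated noisy queries through sequential testing. Teo et al. (2026) analyze the two-coin model of Chen et al. as the error probability tends to zero. When queries cannot be repeated, Mazumdar & Saha (2017) proved a lower bound of $\Omega(nK/\Delta^2)$, and Xia & Huang (2022) obtained the optimal order $n(K+\log n)/\Delta^2$ up to an additive term. These guarantees concern oracles that are informative on every pair. Kuroki et al. (2024) allow pair-dependent noise, but seek approximate correlation clusterings and sample all pairs.

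The closest idea is that of Kim & Ghosh (2017). They show that one point near each cluster center can compensate for an oracle that abstains on ambiguous pairs. Their oracle never errs, and their algorithm locates the good points using Euclidean coordinates and a margin condition. Here there is no side information.

Our proofs use several earlier ideas. Finding one special vertex with linearly many noiseless queries goes back to Aanderaa's sink-finding algorithm (see Rosenberg, 1973). Our test adapts the staged coin test of Grossman & Moshkovitz (2016). Our rule that lets a candidate earn further trials resembles the budgets of Assadi & Wang (2020), and we analyze it with a form of the cycle lemma (Dvoretzky & Motzkin, 1947). The $\log K$ in Table 1 has the same source as the logarithms in noisy threshold and connectivity problems (Feige et al., 1994; Gu et al., 2025). The main new step is Lemma 5.2. It exploits an unknown fractional cover without the logarithmic loss of greedy covering.

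## 2. Problem Setup

A set $V$ of $n\ge2$ items is partitioned into $K$ unknown clusters. An algorithm queries pairs adaptively and may repeat them. It is *$\delta$-correct* on a class of instances if, on each of them, it halts almost surely and returns the true partition with probability at least $1-\delta$. Throughout, $0<\delta\le1/10$, and all implicit constants are absolute.

**Model:** We use the confusion matrix model of Chen et al. (2023, Section 4.1.1). Each query of $\{u,v\}$ independently returns "yes" with probability $P_{uv}$. The pair has *bias* $b_{uv}=P_{uv}-1/2$ and *gap* $\Delta_{uv}=|b_{uv}|$.

**Assumptions:** We assume $b_{uv}\ge0$ within clusters and $b_{uv}\le0$ across clusters. Zero gaps are allowed. The quality of the best representatives is

$$\Delta_*=\min_{\text{clusters }C}\ \max_{u\in C}\ \min_{v\in V\setminus\{u\}}\Delta_{uv}.$$

In each cluster, fix an item attaining the maximum and call it the *prototype*.

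For the weaker conditions, let $G_\Delta$ be the graph of within-cluster pairs with gap at least $\Delta\in(0,1/2]$. Let $N[v]$ consist of $v$ and its neighbors in $G_\Delta$. An instance is *$\Delta$-linked* if $N[v]\cap N[w]\neq\emptyset$ whenever $v$ and $w$ lie in the same cluster. The number of representatives it needs is measured by the fractional domination number

$$\gamma_\Delta=\min\Big\{\sum_u x_u:\ x\in[0,1]^V,\ \sum_{u\in N[v]}x_u\ge1\text{ for all }v\Big\}.$$

**Lemma 2.1.** *We have $\gamma_\Delta\ge K$, with equality exactly when each cluster has an item adjacent in $G_\Delta$ to all its other items. In that case the instance is $\Delta$-linked. Every $\Delta$-linked instance has $\gamma_\Delta\le\sqrt{nK}$.*

*Proof.* Each cluster needs weight at least 1. If it has weight exactly 1, then an item of positive weight lies in $N[v]$ for every $v$ in the cluster. Conversely, such an item dominates and links its cluster.

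In a linked cluster $C$, let $d=\min_{v\in C}|N[v]|$. A smallest neighborhood dominates $C$, and so does the uniform weight $1/d$. Hence $C$ needs weight at most $\min(d,|C|/d)\le\sqrt{|C|}$. Sum over clusters and apply Cauchy–Schwarz. ∎

## 3. Active Clustering Algorithm

The algorithm builds two objects. The first is a partition into *groups*, each certified to lie within a cluster. The second is a set $A$ of *anchors*, certified to lie in different clusters. A group and its items are *anchored* if the group contains an anchor. Once every group is anchored, the groups must be the clusters.

We write $m$ for the current number of groups. The *leader* of a group is its first item in a fixed ordering of $V$.

**The test.** For a nonempty set $F$ of pairs and a sign $\sigma$, put $\beta=\min_{e\in F}\sigma b_e$.

**Lemma 3.1.** *For $0<\varepsilon\le1/2$ and $L\ge3$, there is a procedure $\mathrm{Test}(F,\sigma)$ with the following properties.*

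*(a) If $\beta\le0$, it accepts with probability at most $e^{-L}$.*

*(b) If $\beta\ge\varepsilon$, it accepts with probability at least $2/3$.*

*(c) Whatever the biases, its expected number of queries is $\mathcal O\big(|F|\varepsilon^{-2}(1+L\Pr[\text{accept}])\big)$.*

Thus high confidence is paid for only on acceptance. We call $|F|$ the *weight* of the test. Every test uses fresh answers. Two operations are built from it.

- $\mathrm{Link}(u,v)$: if $u$ and $v$ are in different groups, run $\mathrm{Test}(\{\{u,v\}\},+)$. If it accepts, merge their groups.
- $\mathrm{AnchorPass}$: take each item $u$ in turn. If $u$ is unanchored, run $\mathrm{Test}(\{\{u,a\}:a\in A\},-)$. If it accepts, add $u$ to $A$.

**Finding representatives.** A candidate gets one free test, and each merge it produces earns it $R$ more. A candidate that gets through all the leaders joins a shortlist $S$, from which it can be drawn again.

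> **Procedure Reduce$(g)$**
>
> Set $R=6g$ and $S=\emptyset$. While $m>2g$, perform the following *visit*.
>
> 1. Toss a fair coin. On heads, or if $S$ is empty, draw $u$ uniformly from $V$. Otherwise draw $u$ uniformly from $S$.
> 2. List the $m-1$ leaders of the groups not containing $u$. Rotate the list cyclically by a uniformly random amount. Set the credit to 0.
> 3. For each $v$ in the list, call $\mathrm{Link}(u,v)$. Add $R-1$ to the credit if a merge occurs, and subtract 1 otherwise. End the visit immediately if the credit is negative.
> 4. If the credit never became negative, the visit is *complete*. Add $u$ to $S$.

Both of our algorithms run in epochs $t=1,2,\dots$. Each epoch starts afresh from singleton groups and uses

$$\varepsilon=2^{-t},\qquad L=L_t=\ln(2t^2W^2/\delta),\qquad W=10^5n^3.$$

> **Algorithm 1** (input: $V,\delta$). In each epoch:
>
> 1. Let $A$ contain one arbitrary item. Run AnchorPass four times. Set $g=2|A|$.
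> 2. Run Reduce$(g)$.
> 3. While some group is unanchored, perform a *round*:
>    - (a) Run AnchorPass.
>    - (b) List the unanchored leaders. Call $\mathrm{Link}(u,v)$ for each listed $v$ and each $u\in V$.
>    - (c) List the unanchored items. Call $\mathrm{Link}(u,a)$ for each listed $u$ and each $a\in A$.
> 4. Return the groups.
>
> Abandon the epoch if a test would bring the total weight in Steps 2–3 above $10^4ng$.

The second algorithm needs no informative pairs across clusters.

> **Algorithm 2** (input: $V,\delta,K$, and $g\in[K,n]$). In each epoch:
>
> 1. Run Reduce$(g)$.
> 2. While $m>K$, perform a *round*: list the leaders, and call $\mathrm{Link}(u,v)$ for each listed $v$ and each $u\in V$.
> 3. Return the groups.
>
> Abandon the epoch if a test would bring its total weight above $10^4n(g+K\ln K)$.

## 4. Performance Guarantees

Put $\Lambda(\Delta)=\ln\big(n\ln(2/\Delta)/\delta\big)$.

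**Theorem 4.1 (Main Theorem).** *On every instance, Algorithm 1 returns a wrong partition with probability at most $\delta$. If $\Delta_*>0$, it halts almost surely, and its expected number of queries is*

$$\mathcal O\left(\frac{nK+(n+K^2)\,\Lambda(\Delta_*)}{\Delta_*^2}\right).$$

In all lower bounds we assume $2\le K\le n/4$ and $\Delta\le1/4$, and the algorithm may know $\Delta$. The next bound uses standard arguments and is included for comparison.

**Proposition 4.2.** *Suppose an algorithm is $\delta$-correct on all instances in which every gap equals $\Delta$. On some such instance with $K$ clusters, it makes $\Omega\big((nK+(n+K^2)\ln(1/\delta))/\Delta^2\big)$ queries in expectation.*

If $\delta\le1/n$ and $\Delta\ge e^{-1/\delta}$, then $\Lambda(\Delta)=\Theta(\ln(1/\delta))$. In this range, one hidden prototype per cluster is as useful, up to a constant, as having every pair clear.

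The next theorem covers clusters that need several representatives. Let $\mathcal L(K,g,\Delta)$ be the class of $\Delta$-linked instances with $K$ clusters and $\gamma_\Delta\le g$.

**Theorem 4.3.** *Let $K\le g\le\sqrt{nK}$. Algorithm 2 is $\delta$-correct on $\mathcal L(K,g,\Delta)$, with expected number of queries*

$$\mathcal O\left(\frac{n\,(g+K\ln K+\Lambda(\Delta))}{\Delta^2}\right).$$

*Every algorithm that is $\delta$-correct on this class has worst-case expected number of queries*

$$\Omega\left(\frac{n\,(g+K\ln K+\ln(1/\delta))}{\Delta^2}\right).$$

By Lemma 2.1, the choices $g=K$ and $g=\sqrt{nK}$ give the third and fourth rows of Table 1. Neither linkage nor adaptivity can be dropped.

**Proposition 4.4.** *In each of the following settings, a $\delta$-correct algorithm needs $\Omega(n^2/\Delta^2)$ expected queries in the worst case.*

*(a) $K$ is known, $\gamma_\Delta\le K+1$, and every cluster has diameter at most 3 in $G_\Delta$.*

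*(b) $K=2$, $\Delta_*\ge\Delta$, and all queries are chosen before any answer is seen.*

### 4.1. Discussion

#### 4.1.1. Fixed, fresh and learned representatives

Suppose pairs containing a prototype have gap $\Delta$ and all others have a tiny gap $\eta$. Compare an ordinary item with a cluster of size $s$. A fixed random representative gives gap $\eta$ with probability $1-1/s$. Drawing a fresh representative each time gives gap at most $\eta+\Delta/s$.

For $K=2$, balanced clusters and $\eta\le\Delta/n$, either rule therefore typically spends at least order $n^2/\Delta^2$ queries on a single item. Algorithm 1 spends $\mathcal O(\Lambda(\Delta)/\Delta^2)$ per item, whatever $\eta$ is.

#### 4.1.2. Why the bound uses a prototype's worst pair

One might hope to pay only $\sum\Delta_{uv}^{-2}$, summed over pairs containing a prototype. This is impossible.

Split $n-1$ items evenly into two clusters, with all gaps among them equal to $1/4$. Put the last item in a random cluster. Give it gap $\Delta$ with one random item of each cluster, and gap zero with all others. The sum is then $\mathcal O(n+\Delta^{-2})$. Yet Lemma 6.1, with $\rho=\mathcal O(1/n)$, shows that $\Omega(n/\Delta^2)$ queries are necessary.

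#### 4.1.3. Active vs. passive queries

Chen et al. found that passive querying is competitive when clusters are large. That depends on informative pairs being plentiful. The instances in Proposition 4.4(b) have two nearly equal clusters, and adaptivity reduces their cost from quadratic to nearly linear.

## 5. Proofs of the Upper Bounds

### 5.1. The test

*Proof of Lemma 3.1.* Treat the $f=|F|$ pairs as coins, complementing the answers if $\sigma=-$. We use median elimination (Even-Dar et al., 2006). With $\mathcal O(fr^{-2}\ln(1/\eta))$ tosses, it returns a coin whose mean is within $r$ of the smallest mean, with probability at least $1-\eta$.

For an interval $I$, run it with accuracy $|I|/4$ and error $\eta/2$. Estimate the returned coin's bias to error less than $|I|/4$, with failure probability at most $\eta/2$. Then *pass* if the estimate is at least the midpoint of $I$. This subtest costs $\mathcal O(f|I|^{-2}\ln(1/\eta))$. With probability at least $1-\eta$, it passes if $\beta\ge\max I$ and fails if $\beta\le\min I$.

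Let $J=\lceil\log_8L\rceil$. For $1\le j\le J$, set

$$I_j=\big[\varepsilon/2+\varepsilon2^{-j-1},\ \varepsilon/2+\varepsilon2^{-j}\big],\qquad\eta_j=8^{-j}.$$

Set also $I_{J+1}=[0,\varepsilon/2]$ and $\eta_{J+1}=e^{-L}$. Test runs these $J+1$ subtests in order. It rejects at the first failure and accepts if all pass. The last stage gives (a), and $\sum_j\eta_j<1/3$ gives (b).

For (c), measure cost in units of $f\varepsilon^{-2}$. Stage $j\le J$ costs $\mathcal O(j4^j)$, and the last stage costs $\mathcal O(L)$. All stages together cost $\mathcal O(L)$.

Let $s$ be the first index with $\beta>\min I_s$, or $J+1$ if there is none. Each stage before $s$ passes with probability at most $1/8$. So stages $1,\dots,s$ have expected cost

$$\mathcal O\Big(\sum_{j\le J}8^{1-j}j4^j+8^{-J}L\Big)=\mathcal O(1).$$

For $j>s$ we have $\beta\ge\max I_j$. A run that passes stage $s$ therefore accepts with probability at least $2/3$. Hence the later stages are reached with probability at most $\frac32\Pr[\text{accept}]$, which proves (c). ∎

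### 5.2. Reducing the number of groups

In this subsection $\varepsilon\le\Delta$. At the start of a visit, let $c_u$ be the fraction of the $m-1$ leaders outside $u$'s group that belong to $N[u]$.

**Lemma 5.1.** *A visit to $u$ produces a merge with probability at least $\frac23c_u$. It is complete with probability at least $\frac23c_u-\frac1R$.*

*Proof.* The first leader tested is uniform, which gives the first claim.

Put $M=m-1$. Each listed leader stays outside $u$'s group until its turn. We may therefore draw all acceptance indicators $Z_1,\dots,Z_M$ in advance, independently of the rotation. Put $y_i=RZ_i-1$, extended periodically. Call a starting position *good* if its first $M$ partial sums are nonnegative. The visit is complete exactly when it starts at a good position. Let $H$ be the number of good positions in one period.

Walk along the periodic sequence from position 1. At a good position, advance one step, gaining at most $R$. At any other position, jump over a block of at most $M$ terms with negative sum. Stop once $k$ full periods have been covered. The sum traversed is at most $kHR$ and at least $k\sum_{i\le M}y_i-M$. Letting $k\to\infty$ gives

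$$H\ge\frac1R\sum_{i\le M}y_i=\sum_{i\le M}Z_i-\frac MR.$$

The probability of completion is $\mathbb E[H]/M$. Lemma 3.1(b) finishes the proof. ∎

**Lemma 5.2.** *If $\gamma_\Delta\le g$, then Reduce$(g)$ runs at most $90ng$ tests in expectation.*

*Proof.* A complete visit makes at least $(m-1)/R$ merges, so it multiplies $m-1$ by at most $1-1/R$. Consequently, whenever $m\ge2$,

$$|S|\le\phi(m):=R\ln\frac{n-1}{m-1}.$$

Fix weights $x$ attaining $\gamma_\Delta$, and define

$$\Phi=n\sum_{u\notin S}x_u+\sum_{i=2}^m\phi(i).$$

Both terms are nonnegative and never increase. Since $k!\ge(k/e)^k$, initially $\Phi\le ng+R(n-1)\le7ng$.

Consider a visit, so that $m>2g$. Each leader's closed neighborhood has weight at least 1, and only one leader lies in $u$'s own group. Hence

$$\sum_ux_uc_u\ \ge\ \frac{m-g}{m-1}\ \ge\ \frac12.$$

An item $u\notin S$ is drawn with probability at least $1/(2n)$, and completing its visit lowers $\Phi$ by at least $nx_u$. An item $u\in S$ is drawn with probability at least $1/(2|S|)$, and a merge lowers $\Phi$ by at least $\phi(m)\ge|S|$. By Lemma 5.1 and $x_u\le1$, the conditional expected decrease of $\Phi$ is at least

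$$\frac12\sum_ux_u\Big(\frac23c_u-\frac1R\Big)\ \ge\ \frac12\Big(\frac13-\frac16\Big)=\frac1{12}.$$

The expected number of visits is thus at most $84ng$.

The credit is nonnegative before a visit's last test, so a visit with $k$ merges runs at most $1+Rk$ tests. There are fewer than $n$ merges in all. The expected number of tests is at most $84ng+Rn=90ng$. ∎

### 5.3. Proof of Theorem 4.1

**Correctness.** Call an acceptance *false* if it merges different clusters or adds a second anchor to a cluster. In either case the test has $\beta\le0$. The total weight of an epoch is always at most $W$. By Lemma 3.1(a), epoch $t$ contains a false acceptance with probability at most

$$We^{-L_t}=\frac{\delta}{2t^2W}.\tag{1}$$

These probabilities sum to less than $\delta$. Without false acceptances, groups lie within clusters and anchors lie in different clusters. Any returned partition is then correct.

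**Cost of an epoch.** Without false acceptances, $|A|\le K$ and $g\le2K$, *whatever the value of $\varepsilon$*. The total weight is then $\mathcal O(nK)$, and the accepted tests have total weight at most $n+K^2$. By (1), the remaining event adds at most 1 to the expectation of either weight. Apply Lemma 3.1(c) to each test, conditionally on the past. Epoch $t$ then has expected query cost

$$\mathcal O\big(4^t(nK+(n+K^2)L_t)\big).\tag{2}$$

**Success of an epoch.** Suppose $\varepsilon\le\Delta_*$. We show that the epoch returns a partition with probability at least $7/8$. Consider an *ideal* epoch, in which false acceptances are replaced by rejections and there is no weight cap. The real epoch agrees with it until a false acceptance or the cap intervenes.

If a cluster has no anchor when AnchorPass reaches its prototype, then every current anchor lies outside that cluster. The prototype's test has $\beta\ge\Delta_*$. Thus each pass gives a cluster without an anchor one with probability at least $2/3$.

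After Step 1, the expected number of clusters without an anchor is at most $K/81$. By Markov's inequality, $g\ge K$ with probability at least $1-2/81$. Condition on an outcome of Step 1 with $g\ge K$. Since $\gamma_{\Delta_*}=K$, Lemma 5.2 shows that Step 2 has expected weight at most $90ng$. It leaves at most $2g$ groups.

Now let $w$ be unanchored at the start of a round, and let $u^*$ be the prototype of its cluster. Each of the following has conditional probability at least $2/3$, given the preceding ones.

- After (a), the cluster has an anchor $a$.
- After (b), $w$ is anchored or shares a group with $u^*$. Indeed, if $w$ is unanchored after (a), then Link is called on $u^*$ and the leader of $w$'s group.
- After (c), $w$ is anchored. Indeed, if $w$ is unanchored after (b), then so is $u^*$, and $\mathrm{Link}(u^*,a)$ is called.

So each round anchors $w$ with probability at least $8/27>1/4$. After $r$ rounds, the expected number of unanchored items is at most $n(3/4)^r$. Every unanchored group contains one of the leaders left by Step 2, so the expected number of such groups is at most $2g(3/4)^r$.

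A round has weight at most $2K$ per unanchored item plus $n$ per unanchored group. Step 3 therefore has expected weight at most $4(2Kn+2gn)\le16ng$. By Markov's inequality, Steps 2–3 exceed the cap with probability at most $106/10^4$. Adding $2/81$ and (1), the real epoch fails to return with probability less than $1/8$.

**Total cost.** Let $t_*$ be the first epoch with $2^{-t_*}\le\Delta_*$. Then $4^{t_*}\le4/\Delta_*^2$ and $L_{t_*}=\mathcal O(\Lambda(\Delta_*))$. The costs (2) up to epoch $t_*$ are bounded by a geometric series. Epoch $t_*+j$ is reached with probability at most $8^{-j}$, and $L_{t_*+j}\le L_{t_*}+2j$. Summing (2) proves the bound, and with it almost sure termination. ∎

### 5.4. Proof of the upper bound in Theorem 4.3

Bound (1) still holds, and $K$ groups that each lie within a cluster must be the clusters. This gives correctness. An epoch has fewer than $n$ acceptances, so its expected query cost is $\mathcal O(4^tn(g+K\ln K+L_t))$. It remains to show that an epoch with $\varepsilon\le\Delta$ returns with probability at least $7/8$.

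Consider the ideal epoch. Reduce has expected weight at most $90ng$ and leaves at most $2g$ leaders. Among them, fix one leader $z_C$ in each cluster $C$.

Suppose another of these leaders, $w\in C$, is separated from $z_C$ at the start of a round. The current leaders $v,v'$ of their two groups have some $u\in N[v]\cap N[v']$. The round calls both $\mathrm{Link}(u,v)$ and $\mathrm{Link}(u,v')$. It thus joins $w$ to $z_C$ with probability at least $4/9$.

Hence the excess $Y_r=m-K$ after $r$ rounds satisfies $\mathbb EY_r\le2g(5/9)^r$. The expected weight of all rounds is at most

$$n\sum_{r\ge0}\big(\mathbb EY_r+K\Pr[Y_r\ge1]\big)\le n\Big(\tfrac92g+K\big(2\ln(2g)+4\big)\Big)\le n(13g+2K\ln K).$$

The last step uses $K\ln(2g/K)\le2g$ and $K\le g$. The cap is therefore exceeded with probability at most $103/10^4$. Add (1) and sum over epochs as before. ∎

## 6. Proofs of the Lower Bounds

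Let $T_e$ count the queries of pair $e$. Write $P(\pi)$ for the probability that the algorithm halts with output $\pi$ under matrix $P$, and $\mathrm{kl}$ for binary relative entropy. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that

$$\mathrm{kl}\big(P(\pi),Q(\pi)\big)\le\sum_e\mathbb E_P[T_e]\,\mathrm{kl}(P_e,Q_e).$$

It also holds for algorithms that may not halt, by truncating the run and taking a limit. Whenever two of our matrices differ at a pair, both entries lie in $[\frac12-\Delta,\frac12+\Delta]$. Since $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, we get

$$\mathrm{kl}\big(P(\pi),Q(\pi)\big)\le22\Delta^2\sum_{e:\,P_e\ne Q_e}\mathbb E_P[T_e].\tag{3}$$

**Lemma 6.1.** *Let $(P,\pi)$ be a random instance, $Q$ a fixed matrix, and $D$ a fixed set of pairs. Suppose that:*

- *$P=Q$ outside $D$, and entries that differ lie in $[\frac12-\Delta,\frac12+\Delta]$;*
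- *$\Pr[P_e\ne Q_e]\le\rho$ for every $e\in D$;*
- *no value of the true partition $\pi$ has probability above $1/2$.*

*Then any algorithm that succeeds with probability at least $7/8$ on each instance makes, on average, at least $1/(4000\rho\Delta^2)$ queries in $D$.*

*Proof.* Put $T=\lfloor1/(1000\rho\Delta^2)\rfloor$. Abort the algorithm just before its $(T+1)$st query in $D$. For this truncated algorithm, the average of $Q(\pi)$ is at most $1/2$.

Apply (3) with $P$ and $Q$ exchanged, followed by Pinsker's and Jensen's inequalities. The average of $P(\pi)$ is at most $1/2+\sqrt{11\Delta^2\rho T}<5/8$. So the original algorithm makes at least $T+1$ queries in $D$ with probability at least $1/4$. ∎

### 6.1. Proof of Proposition 4.2

Fix one item in each cluster and assign the others independently and uniformly. For each of these other items $v$, condition on all remaining assignments. Apply Lemma 6.1 with $D$ the pairs containing $v$, with $Q$ the instance in which $v$ is a singleton, and with $\rho=1/K$. Each query involves two items, so summing over $v$ gives $\Omega(nK/\Delta^2)$.

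Next fix an instance with no singleton clusters. Moving $v$ to another cluster changes only pairs containing $v$. By (3), these pairs receive $\Omega(\ln(1/\delta)/\Delta^2)$ queries in expectation. Summing over $v$ gives $\Omega(n\ln(1/\delta)/\Delta^2)$.

Finally, merging two clusters changes only the pairs between them. Summing (3) over pairs of clusters gives $\Omega(K^2\ln(1/\delta)/\Delta^2)$. The largest of the three bounds is at least a third of their sum. ∎

### 6.2. Proof of the lower bound in Theorem 4.3

The first two arguments in Section 6.1 require correctness only on instances in $\mathcal L(K,K,\Delta)$. They give the terms $nK$ and $n\ln(1/\delta)$. In the constructions below, every unspecified bias is zero.

**The term $ng$.** We use the grid construction of Maekawa (1985). Let $\ell=\max(1,\lfloor g/(2K)\rfloor)$, so that $g/4\le K\ell\le g$ and $K\ell^2\le n/4$. Give each cluster a core of $\ell^2$ items, arranged in a square grid. All pairs within a core have bias $\Delta$.

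Every other item independently chooses a uniform cluster and a uniform cell of its grid. It joins that cluster and has bias $\Delta$ with the $2\ell-1$ items in the cell's row and column.

Any two such crosses in a grid meet, and each core is a clique, so the instance is $\Delta$-linked. The first rows of the grids form a dominating set, so $\gamma_\Delta\le K\ell\le g$.

For a non-core item $v$, condition on the other choices. Apply Lemma 6.1 with $D$ the pairs between $v$ and the cores, with $Q$ having zero bias on $D$, and with $\rho=2/(K\ell)$. There are at least $3n/4$ such items, and their sets $D$ are disjoint. The total is $\Omega(ng/\Delta^2)$.

**The term $nK\ln K$.** We may assume $K\ge12$, since otherwise the term $nK$ suffices. Put $h=\lfloor K/4\rfloor$ and set aside $K-h$ *loose* items. Split the other items as evenly as possible into $2h$ blocks, with bias $\Delta$ inside each block. In every block, mark $s=\lfloor(n-K+h)/(2h)\rfloor\ge n/(4h)$ items.

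A *$j$-configuration* $\mu$ is a set of $j$ pairs, each joining a loose item to a marked item, that uses no loose item or block twice. The matrix $P^\mu$ also gives these pairs bias $\Delta$. Let $\pi_\mu$ be the partition into components of the resulting graph $G_\Delta$.

For $j=h$ there are exactly $K$ clusters. Each has an item adjacent to all its others, so the instance lies in $\mathcal L(K,K,\Delta)$. Every $h$-configuration has the same number of extensions to an $(h+1)$-configuration, namely

$$M=(K-2h)hs\ge nK/8.$$

Choose a uniform $h$-configuration $\mu$ and a uniform extension $\mu'=\mu\cup\{e\}$. Given $\mu'$, the pair $e$ is uniform among its $h+1$ members. Deleting different members gives different partitions. Therefore, however the algorithm behaves on $P^{\mu'}$,

$$\mathbb E\,P^{\mu'}(\pi_\mu)\le\frac1{h+1},\qquad\text{whereas}\qquad\mathbb E\,P^\mu(\pi_\mu)\ge\frac78.$$

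Let $\bar T$ be the algorithm's worst-case expected cost on the class. Average (3), using joint convexity of $\mathrm{kl}$ and the inequality $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$. This gives

$$\frac{22\Delta^2\bar T}{M}\ \ge\ \frac78\ln(h+1)-\ln2\ \ge\ \frac38\ln(h+1).$$

Thus $\bar T=\Omega(nK\ln K/\Delta^2)$. ∎

### 6.3. Proof of Proposition 4.4

(a) Take $K-2$ singletons and three blocks $B_0,B_1,B_2$, each of size at least $n/4$, with bias $\Delta$ inside blocks. Choose $i\in\{1,2\}$ uniformly. Make $B_0\cup B_i$ one cluster, and give one uniformly chosen pair in $B_0\times B_i$ bias $\Delta$.

There are $K$ clusters, each of diameter at most 3, and $\gamma_\Delta\le K+1$. Apply Lemma 6.1 with $Q$ omitting the added pair and with $\rho=8/n^2$.

(b) Let $\bar T$ be the expected number of queries of a passive algorithm. By averaging, there are distinct items $a,b,v$ with

$$\mathbb E[T_{av}+T_{bv}]\le2\bar T\Big/\binom n2.$$

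Take a balanced partition separating $a$ from $b$. Give gap $\Delta$ to every pair containing $a$ or $b$, and gap zero to all others. Moving $v$ to the other cluster changes only the pairs $\{a,v\}$ and $\{b,v\}$. Inequality (3) now gives $\bar T=\Omega(n^2/\Delta^2)$. ∎

**Remark.** These lower bounds persist if every gap must be strictly positive, as in Chen et al. Replace zero biases by $\pm\eta$, with the appropriate signs. Take an algorithm with worst-case expected cost $\bar T$ on the strictly positive instances of the class, and stop it after $100\bar T$ queries. By coupling the answers, its error on our original instances is at most $\delta+0.01+100\bar T\eta$. This is below $1/8$ for small $\eta$, which is all that the constructions with zero biases require.

## 7. Conclusion

A single good representative per cluster, even an unidentified one, gives the same order of query complexity as a crowd that is informative on every pair. When representatives must share this role, the optimal cost is determined by the fractional domination number, provided any two items of a cluster share one. Allowing one more intermediary can make the cost quadratic.

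Our query bounds hold in expectation. We have not optimized the constants or tested the algorithms with real workers. Algorithm 2 also takes a bound on $\gamma_\Delta$ as input, and we do not know whether one can adapt to both $\gamma_\Delta$ and $\Delta$ while losing only a constant factor.
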